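# Exact and unbiased moment matching with far fewer points than moments, and perfectly uncorrelated samples on $\ell_p$-spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study shows that $N$ random points, each having exactly a prescribed law, can be coupled so that far more than $N$ of their empirical moments equal the true ones. Consider $m$ orthonormal functions whose joint map is Lipschitz in underlying Gaussian variables. Then $N=\mathcal O(\log m)$ equally weighted points integrate all of them exactly with high probability. The constant depends only on the Lipschitz constant, and no symmetry or independence of the inputs is required. For the uniform laws on $\ell_p$-spheres and $\ell_p$-balls of $\mathbb R^d$ with fixed $p\ge1$, the smallest sample whose empirical covariance is almost surely exact has a size of order $d^{\max(1,2/p)}$. This answers a question raised by Lamboni for gradient estimators. It is also shown that the uniform law on every convex body is completely mixable with $\mathcal O(d)$ points, which is the optimal order.

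**Keywords:** Complete mixability; Dependent variables; Gradients; High-dimensional models; Stochastic cubature.

**AMS:** 65C05, 65D32, 60E15, 52A23, 90C56.

## 1. Introduction

Monte-Carlo (MC) estimators of gradients average finite differences along random directions [21]. Lamboni [16] studies such estimators for functions of non-independent variables, with directions drawn from $\ell_p$-spheres or $\ell_p$-balls. In the experiments of [16], accurate gradients appear only after a Gram–Schmidt correction of the directions, and this correction changes their law. That paper therefore closes with a question: can one generate empirically uncorrelated vectors that keep the uniform law on these sets, ideally with $N\ll d$?

The same conflict between exact moments and exact laws occurs throughout simulation. Rescaling or reordering a sample [1, 13] introduces a bias, and Latin hypercube sampling with dependence is only asymptotically unbiased [19]. General random rules that are exact on $m$ functions use unequal weights and at least $m$ points [8, 18]. Smaller rules rely on rotation invariance or on the product structure of the cube [10, 11, 15]. Independent samples give only approximate tight frames [6]. The existence of a coupling with a constant sum is known as complete mixability [23], and Wang [24] notes that few multivariate results are available. His Open Problem 5 asks whether $d+1$ points suffice for the uniform law on every convex body.

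In this paper, the number of points is shown to be governed by the smoothness of the $m$ functions, with only a logarithmic dependence on $m$. Table 1 summarizes the results. To the best of our knowledge, exact unbiased rules with $N\ll m$ were previously available only under symmetry or independence assumptions.

| Method | Law | Exact on | Size $N$ | Unbiased |
|---|---|---|---|---|
| Rescaling [1, 16] | any | covariances | $\mathcal O(d)$ | no |
| Random rotations [10] | rotation invariant | covariances | $\mathcal O(d)$ | yes |
| Signed weights [8] | any | $m$ functions | $m+1$ | yes |
| Theorem 1* | image of a Gaussian | $m$ jointly Lipschitz functions | $\mathcal O(\log m)$ | yes |
| Corollary 1* | well-conditioned Gaussian copula | marginal moments of fixed order | $\mathcal O(\log d)$ | yes |
| Corollary 1* | the same | all rank correlations | $\mathcal O(d\log d)$ | yes |
| Corollary 2 | any convex body | the mean | $\mathcal O(d)$ | yes |
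| Theorem 2 | $\ell_p$-sphere or ball | covariances | $\Theta(d^{\max(1,2/p)})$ | yes |

*Table 1: Sizes of exact samples. A star marks exactness with high probability.*

The proofs write random vectors as Itô integrals, as in [7, 9], and couple their Gaussian increments. Such couplings appear in Song's decomposition of Lipschitz images into two Gaussian vectors (see [12, Lemma 2.3]), and Lemma 1(i) is close in spirit to Gaussian discrepancy [5]. Two further steps give exactness. First, the points are split into two teams, and the late increments of each team cancel the early increments of the other. Second, a perturbation argument based on the duality for mixability [24, Theorem 1] removes the remaining failure probability.

Section 2 defines exact samples and gives lower bounds. Section 3 provides the main results. Section 4 discusses computational issues, and Section 5 concludes.

## 2. Exact samples and estimators of gradients

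### 2.1. Notation

The Euclidean, spectral and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_s$ and $\|\cdot\|_F$. Expectation and variance are $\mathbb E$ and $\mathbb V$, and $\mathrm{sym}(P):=(P+P^T)/2$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

Throughout, $\mathbf Z$ is a finite or infinite sequence of independent standard Gaussian variables with law $\gamma$. A map $\Psi$ belongs to the Gaussian Sobolev space $W^{1,2}$ if $\Psi$ and its weak Jacobian $J_\Psi$ are square integrable under $\gamma$. As in [16], the uniform law on the $\ell_p$-sphere is the cone measure.

### 2.2. Exact samples

A *$\mu$-sample* of size $N$ is a random tuple $(\mathbf X_1,\dots,\mathbf X_N)$ in which every point has law $\mu$. Its empirical means are unbiased for all integrable functions. It has *$r$ blocks* if it splits into $r$ sub-samples, each of which is i.i.d. Different blocks may depend on each other.

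Let $\mathcal V\subset L^2(\mu)$ be an $m$-dimensional space of centered functions. A tuple is *exact* if $\sum_iq(\mathbf X_i)=0$ for every $q\in\mathcal V$.

By the triangle inequality over the blocks, a sample with $r$ blocks has at most $r$ times the MC variance for every integrand. Applying this to $\phi-q$ gives

$$\mathbb E\Big[\Big(\frac1N\sum_i\phi(\mathbf X_i)-\int\phi\,d\mu\Big)^2\mathbb 1_{\rm exact}\Big]\le\frac rN\min_{q\in\mathcal V}\mathbb V[\phi-q].$$

Up to the factor $r$, this is the variance obtained with $m$ optimal control variates, even when $N$ is too small to fit them.

### 2.3. Estimators of dependent gradients

The dependent gradient is $grad f=G^{-1}\nabla f$, where $G$ is the known tensor metric of the inputs [16]. Let $\mathbf V\sim\mu$ be centered with covariance $\sigma^2I$. The two-point estimator of [16] is

$$\widehat{grad f}(\mathbf x):=\frac{G^{-1}(\mathbf x)}{2Nh\sigma^2}\sum_{i=1}^N\big[f(\mathbf x+h\mathbf V_i)-f(\mathbf x-h\mathbf V_i)\big]\mathbf V_i.\tag{1}$$

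Call the tuple *perfect* if $\frac1N\sum_i\mathbf V_i\mathbf V_i^T=\sigma^2I$. This is exactness on the centered quadratic forms, and it makes (1) exact for affine functions.

**Proposition 1.**

(i) If a $\mu$-sample is perfect with positive probability, then $N\ge d$. If it is perfect almost surely, then $N\ge\|\mathbf v\|_2^2/\sigma^2$ for every $\mathbf v$ in the support of $\mu$.

(ii) Let $\mu$ be invariant under permutations and sign changes of the coordinates. If the sample is i.i.d., $G=I$ and $f$ is affine, then the mean squared error (MSE) of (1) is at least $(d-1)\|\nabla f\|_2^2/N$.

*Proof.* Point (i) follows from the rank and from $\mathbf V_1\mathbf V_1^T\preceq N\sigma^2I$. In (ii), the MSE equals

$$N^{-1}\Big(\sigma^{-4}\,\mathbb E\big[\|\mathbf V\|_2^2(\mathbf V^T\nabla f)^2\big]-\|\nabla f\|_2^2\Big).$$

By symmetry, $\mathbb E[\|\mathbf V\|_2^2\mathbf V\mathbf V^T]=d^{-1}\mathbb E[\|\mathbf V\|_2^4]\,I\succeq d\sigma^4I$. ∎

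**Remark 1.** By Point (ii), the rates $d^{2/p}/N$ for $p>2$ and $1/N$ stated in [16, Theorem 1 and Corollaries 5–6] cannot hold with constants independent of $d$. The first bound of Lemma 3 there fails, because $\mathbb E\|\mathbf U\|_2^2$ is of order $d^{1-2/p}$ on the unit $\ell_p$-sphere. No choice of $p$ removes the term $d/N$. To remove it from (1), the directions must be coupled.

## 3. Analysis of the sample sizes

### 3.1. Couplings with a constant sum

Let $0<\alpha\le1/2$.

**Lemma 1.** Let $\Gamma_1,\dots,\Gamma_k\preceq I$ be covariance matrices.

(i) The laws $\mathcal N(0,\Gamma_j)$ have a Gaussian coupling whose sum has covariance $\preceq I$.

(ii) If $\Gamma_j\succeq\alpha^2I$ for at least $2\lceil1/\alpha\rceil$ indices, they have a Gaussian coupling whose sum is zero.

Both couplings depend measurably on the matrices.

A law on $\mathbb R^m$ is *of class $0$* if it is the law of $\int_0^2A_t\,d\mathbf B_t$, where $\mathbf B$ is a Brownian motion for some filtration and $A_t$ is progressively measurable and symmetric with $0\preceq A_t\preceq I$. It is *of class $\alpha$* if, in addition, $A_t\succeq\alpha I$ for $t\in(1,2]$.

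**Lemma 2.** Consider finitely many laws of class $0$, at least $4\lceil1/\alpha\rceil$ of which are of class $\alpha$. They have a coupling whose sum is zero almost surely.

*Proof of Lemmas 1–2.* See Appendix A. ∎

No lower bound is required on $[0,1]$. This matters because the Itô integrand of a quadratic form degenerates near time zero.

Given $0<a\le b$, $0<s<1$ and $\eta>0$, let $\mathbf Z'$ be a copy of $\mathbf Z$, jointly Gaussian with it, with cross-covariance $(1-s)I$. For a map $\Psi\in W^{1,2}$ with values in $\mathbb R^m$, consider the conditions

$$\mathbb E\big(\|J_\Psi(\mathbf Z)\|_s^2-b\big)_+\le\eta b,\tag{2}$$

$$\mathbb E\Big(a-\lambda_{\min}\big[\mathrm{sym}\big(J_\Psi(\mathbf Z)J_\Psi(\mathbf Z')^T\big)\big]\Big)_+\le\eta a,\tag{3}$$

and set

$$r:=4\big\lceil12b/(a\sqrt s)\big\rceil.\tag{4}$$

**Lemma 3.** Let $\Psi_1,\dots,\Psi_{r'}$ satisfy (2), and let the first $r$ of them also satisfy (3). Let $\omega_j$ be probability densities with respect to $\gamma$ with values in $[1/2,3/2]$, and with $\omega_j=1$ for $j\le r$. Then there is a coupling of $\mathbf Z_j\sim\omega_j\gamma$ such that

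$$\mathbb P\Big(\sum_j\Psi_j(\mathbf Z_j)=\sum_j\mathbb E\Psi_j(\mathbf Z_j)\Big)\ge1-3r'\eta.$$

*Proof.* See Appendix B. ∎

The following assumptions connect these lemmas with $\mu$-samples.

**Assumption (A1).** The law $\mu$ is that of $T(\mathbf Z)$ for some map $T$, and $q\circ T\in W^{1,2}$ for every $q\in\mathcal V$.

**Assumption (A2).** The support $\Omega$ of $\mu$ is compact, and the functions of $\mathcal V$ are continuous on it.

For a basis $q_1,\dots,q_m$ of $\mathcal V$, put $\Phi:=(q_j\circ T)_{j\le m}$ and $\Psi^{(n)}(\mathbf z_1,\dots,\mathbf z_n):=\sum_{i\le n}\Phi(\mathbf z_i)$. Under (A2), put

$$K:=\max_{q\in\mathcal V\setminus\{0\}}\frac{\max_\Omega|q|}{\int|q|\,d\mu}.$$

**Lemma 4.** Assume (A1)–(A2), and let $\Psi^{(n)}$ satisfy (2)–(3). If $N\ge1+\max(2rn,16K)$ and $15N^2\eta\le1$, then there is a $\mu$-sample of size $N$ that is exact almost surely.

*Proof.* See Appendix C. ∎

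### 3.2. Dimension-free sample sizes

In this subsection the basis is orthonormal in $L^2(\mu)$. Put $\kappa:=\|\mathbb E[J_\Phi J_\Phi^T]\|_s$. The Gaussian Poincaré inequality gives $\kappa\ge1$.

**Theorem 1.** There is an absolute constant $C$ with the following property. Assume (A1), and let $\Lambda\ge1$ and $L\ge C\log(2m\Lambda)$ satisfy $\mathbb E\|J_\Phi\|_s^{2L}\le\Lambda^L$.

(i) For every $N\ge C\kappa^{5/2}\Lambda L$, there is a $\mu$-sample of size $N$, with at most $C\kappa^{3/2}$ blocks, that is exact with probability at least $1-e^{-L}$.

(ii) If (A2) also holds and $L\ge C\log K$, then for every $N\ge C(K+\kappa^{5/2}\Lambda L)$ there is a $\mu$-sample of size $N$ that is exact almost surely.

*Proof.* See Appendix D. ∎

One always has $\kappa\le\Lambda$. If $\Phi$ is Lipschitz, one can take $\Lambda=\mathrm{Lip}(\Phi)^2$. The dimensions of $\mathbf Z$ and $\mathbf X$ do not appear in the bounds.

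**Remark 2 (Necessity of the factors).** For the second moments of a standard Gaussian vector and $L\le d$, one has $\kappa=2$ and $\Lambda=\mathcal O(d)$, while $N\ge d$. Hence the power of $\Lambda$ cannot be lowered. Some growth with $m$ is also necessary. Indeed, exactness on the functions $|z_k|-\mathbb E|Z_k|$, $k\le m$, forces $\max_k|Z_{1,k}|\le N$. This has probability at least $1/2$ only if $N\ge c\sqrt{\log m}$.

The first application concerns non-independent variables. Let $\mathbf Y\sim\mathcal N(0,\mathcal R)$, where $\mathcal R$ is a correlation matrix with spectrum in $[\lambda,1/\lambda]$. Put $U_k:=F(Y_k)-1/2$, with $F$ the standard normal distribution function.

**Corollary 1.** Let $\mu$ be the law of $\mathbf U$, and let $E$ be a graph on $\{1,\dots,d\}$ with maximal degree $\Delta$. Let $\mathcal V$ be spanned by the centered versions of $U_k^j$ for $k\le d$, $j\le t$, and of $U_kU_l$ for $\{k,l\}\in E$. For $0<\delta<1$ and every

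$$N\ge C_{\lambda,t}(1+\Delta)\log(2d/\delta),$$

there is a $\mu$-sample with at most $C_{\lambda,t}$ blocks that is exact with probability at least $1-\delta$.

**Corollary 2.** Let $d\ge2$.

(i) Let $\mu$ be centered and log-concave, with identity covariance and compact support. Let $\mathcal V$ consist of the centered polynomials of degree at most $t$, and put $\kappa_t:=\max_{q\in\mathcal V\setminus\{0\}}\mathbb E\|\nabla q\|_2^2/\mathbb V[q]$. Then exactness with probability at least $1-\delta$ is achieved for every

$$N\ge C_t\,\kappa_t^{7/2}d^{t-1}\log^{C_t}(2d\kappa_t/\delta).$$

Here $\kappa_1=1$, and $\kappa_t\le C_t$ when the coordinates are independent.

(ii) For every convex body in $\mathbb R^d$ and every $N\ge Cd$, there are $N$ points, each uniform on the body, whose average is the centroid almost surely.

*Proof of Corollaries 1–2.* See Appendix E. ∎

The simplex requires $N\ge d+1$. Thus Point (ii) answers Open Problem 5 of [24] up to an absolute constant.

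### 3.3. Perfect samples on $\ell_p$-spheres and balls

For these laws, the optimal order is obtained without any logarithmic loss.

**Theorem 2.** Let $0<\varepsilon\le1$ and $A\ge1$. There is $C_0=C_0(\varepsilon,A)$ such that the following holds for $d\ge C_0$, $1\le p\le\sqrt d$ and $|p-2|\ge\varepsilon$. Let $\mu$ be the uniform law on the $\ell_p$-sphere or on the $\ell_p$-ball.

(i) There is a $\mu$-sample with at most $C_0$ blocks that is perfect with probability at least $1-d^{-A}$. Its size is at most $C_0d$ if $p>2$, and at most $C_0d\log^2d$ if $p<2$.

(ii) An almost surely perfect $\mu$-sample exists for every $N\ge C_0d^{\max(1,2/p)}$. None exists for $N<c\,d^{\max(1,2/p)}$.

*Proof.* See Appendix F. ∎

The case $p=2$ is classical. For the sphere, a random orthonormal basis gives $N=d$. For the ball, the first $d$ coordinates of a random orthonormal basis of $\mathbb R^{d+2}$ give $N=d+2$. The optimal order is therefore $d^{\max(1,2/p)}$ for every fixed $p\ge1$. It is $d$ for the choice $p\approx\log d$ recommended in [16].

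**Corollary 3.** Assume $|f(\mathbf x+\mathbf v)-f(\mathbf x)-\nabla f(\mathbf x)^T\mathbf v|\le M_2\|\mathbf v\|_2^2$ for all $\mathbf v$. Use the sample of Theorem 2(ii) in (1), scaled so that $\sigma=1/d$. The estimator has the same expectation as with i.i.d. directions, and

$$\mathbb E\big\|\widehat{grad f}(\mathbf x)-grad f(\mathbf x)\big\|_2^2\le C\,\|G^{-1}(\mathbf x)\|_s^2M_2^2h^2.$$

*Proof.* The expectation depends only on the marginal laws. By perfection, the error is $G^{-1}(N\sigma^2)^{-1}\sum_ie_i\mathbf V_i$ with $|e_i|\le M_2h\|\mathbf V_i\|_2^2$. The matrix with columns $\mathbf V_i/(\sigma\sqrt N)$ has norm one. Hence the MSE is at most $\|G^{-1}\|_s^2M_2^2h^2\,\mathbb E\|\mathbf V\|_2^4/\sigma^2$.

For the ball, Borell's lemma gives $\mathbb E\|\mathbf V\|_2^4\le Cd^2\sigma^4$. The same bound follows for the sphere, because the two laws differ by an independent radial factor that lies in $[1/2,1]$ with probability at least $1/2$. ∎

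In contrast with Proposition 1(ii), this error tends to zero with $h$ at a fixed sample size.

**Remark 3 (Radial variables).** The directions of [16] are $R\mathbf U$, with $\mathbf U$ on the $\ell_p$-sphere and $R$ uniform on $(0,\xi)$. Let $\Theta$ be an independent uniform point on the Euclidean unit sphere of $\mathbb R^3$, and multiply three copies of a perfect sample by the factors $\xi|\Theta_j|$. These factors are uniform on $(0,\xi)$ and their squares sum to $\xi^2$. This gives a perfect sample of size $3N$ for that law.

## 4. Computational issues

The samples do not depend on the model $f$, so their construction costs no model evaluation. Apart from limits in the discretization, the couplings of Theorems 1(i) and 2(i) are explicit. Each time step uses conditional expectations of the Jacobian and square roots of $m\times m$ matrices. The almost sure statements use a separation argument and are existence results. The constants have not been optimized, and no claim is made about running time or numerical performance.

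## 5. Conclusion

Exact moments and exact marginal laws are compatible at sample sizes far below the number of moments. On $\ell_p$-spheres and balls, perfect decorrelation is impossible when $N<d$, and the optimal size for almost sure perfection is of order $d^{\max(1,2/p)}$.

Three questions are left open: removing $\kappa_2$ from Corollary 2(i), obtaining constants in Theorem 2 that are uniform as $p\to2$, and sampling these couplings efficiently.

## Appendix A. Proof of Lemmas 1 and 2

**Lemma 1(i).** Take the vectors $\Gamma_j^{1/2}O_j\mathbf g$, where $\mathbf g$ is standard Gaussian and the orthogonal matrices $O_j$ are chosen in turn. Suppose that $D_j:=\sum_{i\le j}\Gamma_i^{1/2}O_i$ has norm at most one. Write $D_j=PO$ with $0\preceq P\preceq I$ and $O$ orthogonal, and set $O_{j+1}:=-O$. Then $D_{j+1}=(P-\Gamma_{j+1}^{1/2})O$. Its norm is at most one because $-I\preceq P-\Gamma_{j+1}^{1/2}\preceq I$.

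**Lemma 1(ii).** Let $\nu:=\lceil1/\alpha\rceil\ge2$. Split the indices into two sets, and mark in each set $\nu$ indices with $\Gamma_j\succeq\alpha^2I$. Subtract $\alpha^2I$ from the marked matrices. Apply (i) to the two sets with independent vectors $\mathbf g_1,\mathbf g_2$. This gives sums $D\mathbf g_1$ and $D'\mathbf g_2$ with $\|D\|_s,\|D'\|_s\le1$.

Let $\mathbf g_3,\mathbf g_4$ be further independent standard Gaussian vectors. To the $j$th marked vector of the first set, add

$$-\nu^{-1}D'\mathbf g_2+\big(\alpha^2I-\nu^{-2}D'D'^T\big)^{1/2}\big[\cos(2\pi j/\nu)\,\mathbf g_3+\sin(2\pi j/\nu)\,\mathbf g_4\big].$$

This vector is $\mathcal N(0,\alpha^2I)$ and independent of $\mathbf g_1$, so the original covariance is restored. The $\nu$ added vectors sum to $-D'\mathbf g_2$. Treat the second set symmetrically to cancel $D\mathbf g_1$. All the matrix operations admit measurable versions. ∎

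**Lemma 2.** Divide $[0,2]$ into $2\tau$ equal cells. On each cell, replace $A_t$ by its average over the preceding cell, except that $I$ is used on the first cell of each half. The constraints on $A_t$ are preserved, and the integrals converge in $L^2$ as $\tau\to\infty$. The corresponding couplings are tight, and having sum zero is a closed condition. It therefore suffices to treat these discrete sums.

The $j$th sum is generated by a sequence $\Gamma_{j,1},\Delta_{j,1},\dots,\Gamma_{j,2\tau},\Delta_{j,2\tau}$. Given all earlier terms, the increment $\Delta_{j,k}$ is $\mathcal N(0,\Gamma_{j,k}/\tau)$. Below, each $\Gamma_{j,k}$ is drawn with fresh randomness from its conditional law given the earlier terms of its own sequence. Split the laws into two teams, each containing at least $2\lceil1/\alpha\rceil$ laws of class $\alpha$.

*First half.* The two teams run steps $1,\dots,\tau$ independently of each other. Within each team, the increments are coupled by Lemma 1(i). Let $\mathcal H_k$ be the history of team 2 up to and including the matrices of step $k$. Given $\mathcal H_k$, the total increment $\Sigma_k$ of team 2 at that step is $\mathcal N(0,\bar\Gamma_k/\tau)$, with $\bar\Gamma_k\preceq I$.

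*Second half.* At step $\tau+k$ of team 1, apply Lemma 1(ii) to its matrices together with $\bar\Gamma_k$. Draw the increments of team 1 from this coupling, conditionally on the extra component being $\Sigma_k$. They sum to $-\Sigma_k$.

Everything that team 1 generated before these increments is a function of $\mathcal H_k$ and of randomness independent of the first half of team 2. Given all this information, $\Sigma_k$ is still $\mathcal N(0,\bar\Gamma_k/\tau)$. Each new increment therefore has its required conditional law.

Construct the second half of team 2 in the same way from the first half of team 1. Every sequence has the correct law, and all the increments cancel. ∎

## Appendix B. Proof of Lemma 3

First let the Gaussian vectors be finite-dimensional. Fix $j$, and write $\Psi$, $J$ and $\omega$ for its map, Jacobian and density. Let $\mathbf B$ be a Brownian motion, with conditional expectations $\mathbb E_t$. By (2) and Doob's inequality, outside an event of probability $\eta$,

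$$\mathbb E_t\|J(\mathbf B_1)\|_s^2\le2b\quad\text{for all }t\le1.\tag{5}$$

*The case $j\le r$.* The Clark–Ocone formula gives

$$\Psi(\mathbf B_1)-\mathbb E\Psi=\int_0^1H_t\,d\mathbf B_t,\qquad H_t=\mathbb E_tJ(\mathbf B_1).$$

Put $t_0:=1-s$ and $\mathbf B':=\mathbf B_{t_0}+\sqrt s\,\mathbf g$, with $\mathbf g$ standard Gaussian and independent of $\mathbf B$. The pair $(\mathbf B_1,\mathbf B')$ has the law of $(\mathbf Z,\mathbf Z')$, and

$$H_tH_{t_0}^T=\mathbb E_t\big[J(\mathbf B_1)J(\mathbf B')^T\big]\quad\text{for }t\ge t_0.$$

Use the concavity of $\lambda_{\min}$, condition (3) and Doob's inequality. Outside an event of probability $2\eta$, they give $\mathrm{sym}(H_tH_{t_0}^T)\succeq(a/2)I$ for all $t\ge t_0$. Together with (5), this yields

$$\|H_t\|_s\le\sqrt{2b}\ \text{ for all }t,\qquad\|H_t^T\mathbf u\|_2\ge\frac{a}{2\sqrt{2b}}\|\mathbf u\|_2\ \text{ for }t\ge t_0.$$

*The case $j>r$.* Use the measure $\mathbb Q:=\omega(\mathbf B_1)\mathbb P$, as in [9]. With $P_t$ the heat semigroup, the $\mathbb Q$-martingale ending at $\Psi(\mathbf B_1)$ is $u(t,\mathbf B_t)$, where $u=P_{1-t}(\omega\Psi)/P_{1-t}\omega$. By the Girsanov and Itô formulas, it is the integral of $H_t:=J_u(t,\mathbf B_t)$ against a $\mathbb Q$-Brownian motion.

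Differentiation gives $H_t=(1-t)^{-1}\mathrm{Cov}_\pi(\Psi(\mathbf z),\mathbf z)$, where $\pi$ is proportional to $\omega\cdot\mathcal N(\mathbf B_t,(1-t)I)$. The density of $\pi$ with respect to this Gaussian law is at most $3$, so variances increase by at most a factor $3$. The Cauchy–Schwarz and Gaussian Poincaré inequalities now give $\|H_t\|_s^2\le9\,\mathbb E_t\|J(\mathbf B_1)\|_s^2$. By (5), this is at most $18b$ for all $t$, outside an event of $\mathbb Q$-probability $3\eta/2$.

*The coupling.* Divide all the centered vectors by $\sqrt{18b}$. Stretch $[0,t_0]$ onto $[0,1]$ and $[t_0,1]$ onto $[1,2]$, which multiplies the integrands by $\sqrt{t_0}$ and $\sqrt s$. On an enlarged space, write each integral with the symmetric integrand $(HH^T)^{1/2}$ and an $m$-dimensional Brownian motion. Replace the integrand by $I$ whenever it violates the bounds above.

The resulting vector $\mathbf S_j$ is of class $0$, and it is of class $\alpha=a\sqrt s/(12b)$ when $j\le r$. It equals $(\Psi_j(\mathbf Z_j)-\mathbb E\Psi_j(\mathbf Z_j))/\sqrt{18b}$ with probability at least $1-3\eta$. Couple the $\mathbf S_j$ by Lemma 2, and then draw each $\mathbf Z_j$ from its conditional law given $\mathbf S_j$. A union bound finishes the proof.

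*Infinite sequences.* Replace $\Psi_j$ and $\omega_j$ by their conditional expectations given the first $D$ coordinates. The maps converge in $W^{1,2}$, so (2)–(3) hold with $\eta+o(1)$ as $D\to\infty$. Apply the finite case, and complete each $\mathbf Z_j$ according to its conditional law. The joint laws of $(\Psi_j(\mathbf Z_j))_j$ are tight. By the portmanteau theorem, a weak limit has the required sum with probability at least $1-3r'\eta$. Lift it to the $\mathbf Z_j$ by conditional laws. ∎

## Appendix C. Proof of Lemma 4

Put $\delta:=3N\eta\le1/(5N)$. The following property will be used twice.

**(P)** Let $N'\in\{N-1,N\}$, and let $\omega$ be a $\mu$-density with $|\omega-1|\le1/8$. There is a random $N'$-tuple with average marginal $\omega\mu$ such that, with probability at least $1-\delta$,

$$\sum_iq(\mathbf X_i)=N'\int q\omega\,d\mu\quad\text{for all }q\in\mathcal V.$$

To prove it, take $r$ i.i.d. blocks of size $n$ from $\mu$. Give each of the other $N'-rn$ points the density $1+\frac{N'}{N'-rn}(\omega-1)\in[3/4,5/4]$. The map $\Phi$ satisfies (2), since its Jacobian is a submatrix of that of $\Psi^{(n)}$. Lemma 3 now gives (P).

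The exact $N$-tuples form a compact set, which is non-empty by (P). The average marginals of random exact tuples thus form a weakly compact convex set. If this set contains $\mu$, a random permutation of the tuple gives the required sample.

Otherwise, there is a continuous $\phi$ with $\int\phi\,d\mu>0$ and $\sum_i\phi(\mathbf x_i)\le0$ on all exact tuples. Subtracting an element of $\mathcal V$ preserves both properties. We may therefore assume that

$$B:=\int|\phi|\,d\mu=\min_{q\in\mathcal V}\int|\phi-q|\,d\mu>0.$$

Let $M:=\phi(\mathbf x_0)=\max_\Omega\phi>0$.

*Bounding $M$ by $B$.* By the Hahn–Banach theorem, there is $\psi$ with $|\psi|\le K$ and $\int q\psi\,d\mu=q(\mathbf x_0)$ for $q\in\mathcal V$. Apply (P) with $N'=N-1$ and

$$\omega=1-\frac{\psi-\int\psi\,d\mu}{N-1}.$$

On success, appending $\mathbf x_0$ gives an exact tuple, so that $\sum_i\phi(\mathbf X_i)\le-M$. On failure, this sum is at most $(N-1)M$. Hence

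$$-2KB\le(N-1)\int\phi\omega\,d\mu\le-(1-N\delta)M,$$

and $M\le4KB$.

*Bounding $B$ by $M$.* By the minimality of $B$, there is $\chi$ with $|\chi|\le1$, orthogonal to $\mathcal V$, such that $\int\phi\chi\,d\mu=B$. Apply (P) with $N'=N$ and $\omega=(17+\chi)/(17+\int\chi\,d\mu)$. Success now means exactness, so that

$$B/18\le\int\phi\omega\,d\mu\le\delta M.$$

The two bounds give $1\le72\delta K\le72K/(5N)<1$, a contradiction. ∎

## Appendix D. Proof of Theorem 1

Two facts are needed. First, suppose $\mathbb E\|\nabla\phi\|_2^2\le\kappa\mathbb V[\phi]$, and take $s=1/(2\kappa)$. Then

$$\mathbb E\big[\nabla\phi(\mathbf Z)^T\nabla\phi(\mathbf Z')\big]\ge\tfrac12\mathbb V[\phi].\tag{6}$$

Indeed, let $\pi_k$ be the share of the variance in the $k$th Hermite chaos, so that $\sum_kk\pi_k\le\kappa$. The left side equals $\mathbb V[\phi]\sum_kk\pi_k(1-s)^{k-1}$. By Jensen's inequality, the sum is at least $(1-s)^\kappa\ge1/2$.

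Second, let $\Xi_i$ be i.i.d. symmetric $m\times m$ matrices, and let $L\ge2\log(3m)$. Symmetrization and [4, Theorem A.1] give

$$\Big(\mathbb E\Big\|\sum_{i\le n}(\Xi_i-\mathbb E\Xi_i)\Big\|_s^L\Big)^{1/L}\le C\sqrt{Ln\|\mathbb E\Xi_1^2\|_s}+CL\big(n\,\mathbb E\|\Xi_1\|_s^L\big)^{1/L}.\tag{7}$$

Write $J=J_\Phi(\mathbf Z)$, and let $J'$ be either $J$ or $J_\Phi(\mathbf Z')$. Put $\Xi=\mathrm{sym}(JJ'^T)$. In the first case $\mathbb E\Xi\preceq\kappa I$. In the second case $\mathbb E\Xi\succeq I/2$ by (6).

For a unit vector $\mathbf u$, split according to whether $\|J'\|_s^2\le e\Lambda$. The Markov and Hölder inequalities give

$$\mathbb E\big[\|J'\|_s^2\|J^T\mathbf u\|_2^2\big]\le e\Lambda\kappa+\Lambda^2e^{2-L}\le4\Lambda\kappa.$$

Thus $\|\mathbb E\Xi^2\|_s\le4\Lambda\kappa$, while $\mathbb E\|\Xi\|_s^L\le\Lambda^L$.

Let $n\ge C_1\kappa\Lambda L$, with $C_1$ a large absolute constant. Since $(L\Lambda)^{1/L}\le C$, the right side of (7) is at most $n/12$, for both $n$ and $n+1$ summands. The norm $D$ of the centered sum therefore satisfies $\mathbb E(D-n/4)_+\le3^{-L}n/4$. It follows that $\Psi^{(n)}$ and $\Psi^{(n+1)}$ satisfy (2)–(3) with

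$$a=n/4,\qquad b=3n\kappa,\qquad s=1/(2\kappa),\qquad\eta=3^{-L}.$$

The number $r$ in (4) is at most $C\kappa^{3/2}$ and does not depend on $n$.

For (i), take $n=\lfloor N/r\rfloor$ and split the points into $r$ blocks of size $n$ or $n+1$. Lemma 3 gives a failure probability of at most $3r3^{-L}\le e^{-L}$.

For (ii), take $n=\lceil C_1\kappa\Lambda L\rceil$ and $N_0=1+\max(2rn,\lceil16K\rceil)$. The assumptions on $L$ give $60N_0^23^{-L}\le1$, so Lemma 4 covers all sizes in $[N_0,2N_0]$. Larger sizes follow by concatenating samples. ∎

## Appendix E. Proof of Corollaries 1 and 2

**Corollary 1.** Here constants depend on $\lambda$ and $t$. Up to an additive constant, write $q=\sum_k\phi_k(U_k)+\mathbf U^TQ\mathbf U$, with $Q$ symmetric and supported on $E$. Put $|q|^2:=\sum_k\mathbb V[\phi_k]+\|Q\|_F^2$.

The vector $\mathbf U$ is a centered $C$-Lipschitz image of $\mathbf Z$. Moreover,

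$$\max|\phi_k'|^2\le C\,\mathbb V[\phi_k],\qquad\|Q\mathbf U\|_2^2\le\Delta\|Q\|_F^2,\qquad\mathbb E\|Q\mathbf U\|_2^2\le C\|Q\|_F^2.$$

The squared gradient of $q$ in $\mathbf Z$ is therefore at most $C(1+\Delta)|q|^2$, and its mean is at most $C|q|^2$. It remains to show that $|q|^2\le C\mathbb V[q]$.

Write $\mathbf Y=\mathbf Y'+\sqrt\lambda\,\mathbf g$ with independent Gaussian terms. Given $\mathbf Y'$, the $U_k$ are independent, with variances $v_k\ge c$ whenever $|Y_k'|\le2$. The second-order terms of the Hoeffding decomposition give

$$\mathbb V[q]\ge4\sum_{k<l}Q_{kl}^2\,\mathbb E[v_kv_l]\ge c\|Q\|_F^2.$$

The Poincaré inequality gives $\mathbb V[\mathbf U^TQ\mathbf U]\le C\|Q\|_F^2$. Hence $\mathbb V[\sum_k\phi_k]\le C\mathbb V[q]$. All entrywise powers of $\mathcal R$ are $\succeq\lambda I$ by Schur's theorem, so the Hermite expansion gives $\lambda\sum_k\mathbb V[\phi_k]\le\mathbb V[\sum_k\phi_k]$. Theorem 1(i) applies with $\kappa\le C$ and $\Lambda=C(1+\Delta)$. ∎

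**Corollary 2.** By [17, Theorem 1.4], $\mu$ is the law of a map $T$ on Wiener space such that, for all integers $j\ge1$,

$$\mathbb E\|J_T\|_s^{2j}\le C^j(2j+1)!(\log d)^{12j}.$$

Also, a polynomial of degree at most $2t$ has $L^j(\mu)$-norm at most $(C_tj)^{2t}$ times its $L^1(\mu)$-norm [3].

Let $\mathcal K$ be the sum of the squares of an orthonormal basis of the polynomials of degree at most $t-1$. Its mean is at most $C_td^{t-1}$. Applying the Cauchy–Schwarz inequality to each partial derivative gives $\|\nabla q(\mathbf x)\|_2^2\le\mathcal K(\mathbf x)\kappa_t\mathbb V[q]$. For $L\ge C_t\log(2d)$, Hölder's inequality then allows

$$\Lambda=\kappa_td^{t-1}L^{C_t},\qquad\kappa\le\kappa_tL^{C_t}.$$

Theorem 1(i), with $L$ a large multiple of $\log(2d\kappa_t/\delta)$, proves the bound in (i).

For independent coordinates, the equivalence of norms on univariate polynomials gives $\mathbb E(\partial_kq)^2\le C_t\,\mathbb E\,\mathbb V[q\mid X_l,\,l\ne k]$. The constant is uniform, because standardized log-concave densities have bounded moments and are bounded below near zero. These mean conditional variances sum to at most $t\mathbb V[q]$, so that $\kappa_t\le C_t$.

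For (ii), use an affine map to center the body and make its covariance the identity. It then lies in the ball of radius $d+1$ [14]. Linear forms satisfy $\mathbb E|\mathbf u^T\mathbf X|\ge c\|\mathbf u\|_2$, so that $K\le Cd$. Theorem 1(ii) with $t=1$ requires $N\ge C(d+\log^Cd)$, and this threshold is $\mathcal O(d)$. ∎

## Appendix F. Proof of Theorem 2

Throughout, $d$ is large in terms of $(\varepsilon,A)$, and $Q$ ranges over the symmetric matrices with $\|Q\|_F=1$.

**Step 1: Gaussian representation.** Let $g$ be the odd increasing map that sends $\mathcal N(0,1)$ to the density proportional to $e^{-|y|^p/p}$. Put $Y_k:=g(Z_k)$ for $k\le d$, and $\varsigma^2:=\mathbb EY_1^2\in[c,C]$. Let $\xi:=0$ for the sphere and $\xi:=p(Z_{d+1}^2+Z_{d+2}^2)/2$ for the ball. Set

$$\rho^p:=(\|\mathbf Y\|_p^p+\xi)/d,\qquad\mathbf X:=\mathbf Y/\rho,\qquad\mathbf w:=(d/p)\,\nabla_{\mathbf z}\rho^p.$$

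Then $\mathbf X$ has law $\mu$, scaled to radius $d^{1/p}$ [2].

The variable $d\rho^p/p$ is Gamma distributed with shape $d/p$ or $d/p+1$, and $d/p\ge\sqrt d$. Hence every fixed negative moment of $\rho^p$ is bounded, and

$$\mathbb E(\rho^p-1)^2\le2p/d,\qquad\mathbb P\big(|\rho^p-1|>d^{-1/8}\big)\le2e^{-cd^{1/4}}.\tag{8}$$

Let $\lambda_p$ be the hazard rate of $Y_1$. It is non-decreasing, and $\lambda_p(y)\ge\max(c,y^{p-1})$ for $y>0$. The Gaussian hazard rate at $z>0$ is at most $1+z$. For $y=g(z)$, it follows that $g'(z)\le(1+z)/\lambda_p(y)$. Thus $g'(Z_k)$ and $|w_k|$ are at most $C(1+|Z_k|)$.

For $p>2$, we also have

$$z^2/2\le-\log\mathbb P(|Z_1|>z)=\int_0^y\lambda_p\le y\lambda_p(y)\le C\lambda_p(y)^2,$$

so that $g'\le C$. For every $p$, Paouris' inequality [20] gives $(\mathbb E\|\mathbf Y\|_2^j)^{1/j}\le C(\sqrt d+j)$.

**Step 2: linearization.** Define

$$f_Q:=\mathbf X^TQ\mathbf X,\qquad\tilde f_Q:=\mathbf Y^TQ\mathbf Y-\tfrac2p\varsigma^2(\mathrm{tr}\,Q)\rho^p,\qquad e_Q:=\mathbf Y^TQ\mathbf Y-\varsigma^2\mathrm{tr}\,Q.$$

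Direct differentiation gives

$$\nabla f_Q=\rho^{-2}\Big[\nabla\tilde f_Q-\frac2d\big(\rho^{-p}e_Q+(\rho^{-p}-1)\varsigma^2\mathrm{tr}\,Q\big)\mathbf w\Big].\tag{9}$$

By Step 1, the map $\Phi:=\mathbf X\mathbf X^T-\mathbb E[\mathbf X\mathbf X^T]$ belongs to $W^{1,2}$, and $\mathbb E\|J_\Phi\|_s^4\le d^C$.

Let $Q_k$ be the $k$th row of $Q$. Then $\partial_k\tilde f_Q=2\boldsymbol\theta_k^T\boldsymbol\beta_k$, where

$$\boldsymbol\theta_k:=\big(Q_k,\ \varsigma^2\mathrm{tr}\,Q/d\big),\qquad\boldsymbol\beta_k:=\big(g'(Z_k)\mathbf Y,\ -w_k\big),$$

and the first components are zero for $k>d$. We have $\sum_k\|\boldsymbol\theta_k\|_2^2\le C$, and $\mathbb E(\mathbf u^T\boldsymbol\beta_k)^4\le C$ for unit vectors $\mathbf u$. Hence $\mathbb E\|\nabla\tilde f_Q\|_2^4\le C$.

The products $Y_kY_l$ with $k<l$, the even functions of distinct coordinates, and $\xi$ are uncorrelated. The density of $Y_1$ is at least $c$ on $[0,1]$. By the Gram determinant formula, the $L^2[0,1]$-distance from $y^2$ to the span of $1$ and $y^p$ is $2|p-2|/(3\sqrt5(p+3))$. Consequently,

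$$\mathbb V[\tilde f_Q]\ge2\varsigma^4\sum_{k\ne l}Q_{kl}^2+c\varepsilon^2\sum_kQ_{kk}^2\ge v:=c\varepsilon^2.\tag{10}$$

By (6), the choice $s=cv$ gives $\mathbb E[\nabla\tilde f_Q(\mathbf Z)^T\nabla\tilde f_Q(\mathbf Z')]\ge v/2$.

**Step 3: concentration of the linearized gradients.** Fix a large exponent $A'$. Take $n=\lceil C_1d\rceil$ if $p>2$, and $n=\lceil C_1d\log^2d\rceil$ if $p<2$, with $C_1=C_1(\varepsilon,A')$ large. We may assume $n\le d^{3/2}$.

Let $(\mathbf Z_i,\mathbf Z_i')$, $i\le n$, be independent copies of $(\mathbf Z,\mathbf Z')$. With probability at least $1-d^{-A'}$, for every $k$, the empirical mean of $\mathrm{sym}(\boldsymbol\beta_k(\mathbf Z_i)\boldsymbol\beta_k(\mathbf Z_i')^T)$ is within $cv$ of its expectation in spectral norm. The same holds with equal arguments. This is seen as follows.

- For $p>2$, the marginals $\mathbf u^T\boldsymbol\beta_k$ are $C$-subgaussian. Apply Bernstein's inequality on a $1/4$-net of the unit sphere with at most $9^{d+1}$ points.
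- For $p<2$, apply (7) with $L=CA'\log d$. Here $\|\mathbb E\Xi^2\|_s\le Cd$ and $(\mathbb E\|\Xi\|_s^L)^{1/L}\le CLd$. Markov's inequality gives the claim.

Summing over $k$, we obtain for all $Q$

$$\sum_i\|\nabla\tilde f_Q(\mathbf Z_i)\|_2^2\le Cn,\qquad\sum_i\nabla\tilde f_Q(\mathbf Z_i)^T\nabla\tilde f_Q(\mathbf Z_i')\ge nv/3.\tag{11}$$

The first bound also holds for the $\mathbf Z_i'$.

**Step 4: the remainder.** Outside an event of probability $d^{-A'}$, all $2n$ points satisfy $|\rho^p-1|\le d^{-1/8}$ and $\|\mathbf Y\|_2^2+\|\mathbf w\|_2^2\le Cd$.

The matrix Chernoff bound [22, Corollary 5.2] applies to independent $m\times m$ matrices $0\preceq\Xi_i\preceq RI$ with $\|\sum_i\mathbb E\Xi_i\|_s\le M$. For $t\ge eM$, it gives

$$\mathbb P\Big(\Big\|\sum_i\Xi_i\Big\|_s\ge t\Big)\le m\,(eM/t)^{t/R}.$$

Apply it to the rank-one forms $Q\mapsto e_Q(\mathbf Z_i)^2$, truncated to the event $\|\mathbf Y_i\|_2^2\le Cd$. Here $R=Cd^2$ and $M=Cd^{3/2}$, since $\mathbb Ee_Q^2\le C$. Thus $\sup_Q\sum_ie_Q(\mathbf Z_i)^2\le C_{A'}d^2$ with probability at least $1-d^{-A'}$, where $C_{A'}$ does not depend on $C_1$.

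Since $|\mathrm{tr}\,Q|\le\sqrt d$, Equations (9) and (11) give

$$\sup_Q\sum_i\big\|\nabla f_Q(\mathbf Z_i)-\nabla\tilde f_Q(\mathbf Z_i)\big\|_2^2\le C_{A'}d+Cnd^{-1/4}\le cv^2n,$$

and likewise for the $\mathbf Z_i'$. Hence (11) holds for $f_Q$, with $nv/4$ in place of $nv/3$, outside an event of probability $Cd^{-A'}$.

On the exceptional event, use the Cauchy–Schwarz inequality and $\mathbb E\|J_\Phi\|_s^4\le d^C$. For $A'$ large, $\Psi^{(n)}$ then satisfies (2)–(3) with

$$a=nv/4,\qquad b=Cn,\qquad s=cv,\qquad\eta=d^{-A-5}.$$

The number $r$ in (4) depends only on $\varepsilon$, and Lemma 3 proves Point (i).

**Step 5: almost sure perfection.** Up to an additive constant,

$$f_Q-\tilde f_Q=\varsigma^2(\mathrm{tr}\,Q)\Big[\rho^{-2}-1+\frac2p(\rho^p-1)\Big]+e_Q(\rho^{-2}-1).$$

When $|\rho^p-1|\le1/2$, the bracket is at most $C(\rho^p-1)^2/p$ in absolute value. By (8), the right side tends to zero in probability, uniformly in $Q$ and $p$.

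The Gaussian $L^4$-Poincaré inequality bounds the centered fourth moment of $\tilde f_Q$ by $C$. By (10) and the Paley–Zygmund inequality, two independent copies of $\tilde f_Q$ differ by at least $\sqrt v$ with probability at least $cv^2$. For large $d$, it follows that $\mathbb E|f_Q-\mathbb Ef_Q|\ge cv^{5/2}$.

On the support, $\max\|\mathbf x\|_2^2=d^{\max(1,2/p)}$. Therefore

$$K\le Cv^{-5/2}d^{\max(1,2/p)}.$$

Put $N_0:=1+\max(2rn,\lceil16K\rceil)$. Since $2/p\ge1+\varepsilon/2$ when $p<2$, we have $N_0\le C_0d^{\max(1,2/p)}$ and $60N_0^2\eta\le1$. Lemma 4 covers all sizes in $[N_0,2N_0]$, and concatenation covers the larger ones.

Finally, on the sphere, $\rho$ is independent of $\mathbf X$ [2], so that $\sigma^2=\varsigma^2/\mathbb E\rho^2\le C$. The variance is smaller for the ball. Proposition 1(i) gives the lower bound. ∎
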